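\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{myremark}{Remark}
\newtheorem{mydefinition}{Definition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Universal Stabilization of Linear Plants Through Unknown Piecewise-Linear Perception With Hidden Markov Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learned perception module is nonlinear, fails without warning, and has no reliable model. This paper studies when feedback through such a module can stabilize a linear plant. The measurement is one of finitely many conewise linear functions of the state, a class that represents every ReLU network up to a bounded error. The function is selected by a hidden Markov chain, and the noise may be biased and dependent but has exponential tails. For each $p\ge1$, we give an exact condition for uniform ultimate boundedness of the $p$th moment at all noise levels: stabilizability of the plant, together with a detectability test on its unstable eigenspaces. The condition is necessary for every controller whose input stays bounded on all-zero measurements, even if it knows the model and the modes. For linear perception maps it is necessary for every controller. Sufficiency is proved with a single controller that depends only on the numbers of inputs and outputs, and no output feedback controller stabilizes a strictly larger class of these systems. For independent failures, the threshold is given by the geometric mean of the miss probability along unstable orbits. The construction is an existence result, with unconstrained inputs and very large constants. Car following and sensors with blind sectors are treated as examples.
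\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{HE} controller of an automated vehicle receives its information from neural networks. Such a network may distort the quantity it reports, may be blind in parts of the state space, and may change its behavior from one frame to the next without raising a flag. The designer usually cannot describe these effects accurately. It is therefore important to know which defects of perception make stabilization impossible, and which can be overcome by feedback.

Perception error models \cite{Piazzoni} give a language for this question. Yan, Zhang, Jiang, and Chen \cite{Yan} combined a linear plant with a measurement subject to Markov switching, Gaussian noise, and bounded bias. They obtained sufficient matrix inequalities for mean square ultimate boundedness under static feedback. Their design requires linear perception maps, a known model with known transition probabilities, and access to the active mode. All three requirements are hard to meet with a black-box network. Moreover, infeasibility of the inequalities does not show that the perception system is inadequate.

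Exact thresholds are available for linear sensors with known models and observed modes. Following \cite{Sinopoli}, Park and Sahai \cite{Park} found the critical erasure probability of Kalman filtering. Marelli \emph{et al.} \cite{Marelli} treated randomly switched measurement matrices, apart from the boundary case. For unobserved modes there are sufficient conditions for linear output feedback \cite{Dolgov}, and exact conditions when the state is measured and the candidate models are known \cite{Xue,Guo}. Hidden sensor variation can be a real obstruction: an unobserved gain with, for example, a Gaussian law prevents stabilization of sufficiently unstable plants \cite{Ding}.

For nonlinear sensors, the role of detectability of the zero state goes back to Sontag \cite{Sontag81}. Ne\v{s}i\'c and Sontag \cite{Nesic} achieved input-to-state stability when only the magnitude of a linear output is measured. Conditions in terms of sensing information appear in \cite{Li}. These works assume a known model. Unknown time-invariant linear systems can be stabilized by searching through controllers \cite{Martensson,Fu,Miller}, and finite-time guarantees for a finite candidate set are given in \cite{Sun}. Random sensor failures create a difficulty for such searches. Large outputs occur even under the right controller, and an occasional wrong rejection can destroy a moment bound.

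This paper removes the three requirements simultaneously and retains an exact threshold. Its contributions are as follows.
\begin{itemize}
\item A notion of $p$-detectability is introduced for Markov switching among finitely many conewise linear maps. It reduces to a test on unstable eigenspaces, and to an explicit formula for independent switching. Together with stabilizability, it is necessary for $p$th moment stabilization by any controller that stays bounded on zero data. This restriction is not needed for linear maps (Theorems~\ref{thm:test} and~\ref{thm:nec}).
\item The same two conditions yield a controller that does not observe the mode and makes the loop exponentially input-to-state stable in the $p$th moment, with linear gain (Theorem~\ref{thm:iss}). The main tool is a test on input--output data. A suitable controller passes it for every mode sequence, and passing it implies contraction in the $p$th moment whichever controller produced the data.
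\item One controller is constructed that gives ultimate boundedness of the $p$th moment for every stabilizable, $p$-detectable system in the class and every $p\ge1$, under noise with exponential tails (Theorem~\ref{thm:univ}). It does not know the plant, its order, the perception maps, the modes, the transition probabilities, the noise level, or $p$.
\end{itemize}

Section~\ref{sec2} states the model. Section~\ref{sec3} treats detectability and necessity. Section~\ref{sec4} constructs a controller for a known model, and Section~\ref{sec5} the universal controller. Examples are given in Section~\ref{sec6} and conclusions in Section~\ref{sec7}.

\textit{Notation:} $|x|$ is the Euclidean norm and $\|A\|$ the induced norm. For a filtration $(\F_k)$, write $\|X\|_p=(\E|X|^p)^{1/p}$ and $\|X\|_{p|k}=(\E[|X|^p\mid\F_k])^{1/p}$. The letter $c$ denotes a constant, at least one, that depends only on the system and the moment order and may change between occurrences.

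\section{Modeling and Problem Description}\label{sec2}
\subsection{Perception Maps}
A map $h:\R^n\to\R^{n_y}$ is \emph{conewise linear} if it is continuous and there is a finite set $\mathcal C$ of matrices with
\begin{align}
h(x)\in\{Cx:C\in\mathcal C\}\quad\text{for all }x. \label{eq:pieces}
\end{align}
Such a map is positively homogeneous, because $h(tx)/t$ is continuous in $t>0$ and takes finitely many values. It is Lipschitz, because it is piecewise affine with bounded slopes on every segment.

Consider a feedforward network made of affine layers, max-pooling, and activations that differ by a bounded function from some $a\max(t,0)+b\min(t,0)$. ReLU, leaky ReLU, GELU, softplus, and sigmoid activations all qualify. Deleting the biases and replacing each activation by its piecewise-linear part gives a conewise linear map. By induction over the layers, the network differs from this map by a bounded function.

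\subsection{Automated Driving Model}
The tracking error $x_k\in\R^n$, the input $u_k\in\R^{n_u}$, and the perceived signal $y_k\in\R^{n_y}$ obey
\begin{align}
x_{k+1}&=Ax_k+Bu_k+d_k, \label{eq:plant}\\
y_k&=h_{r_k}(x_k)+e_k. \label{eq:sensor}
\end{align}
The mode $r_k$ lies in a finite set $\mathcal I$. Each $h_i$ is conewise linear, and $\mathcal C$ denotes one finite set satisfying \eqref{eq:pieces} for all $h_i$. The process $(r_k,d_k,e_k)$ is adapted to a filtration $(\F_k)$, and $\Prob[r_{k+1}=j\mid\F_k]=p_{r_kj}$. No irreducibility is assumed. The pair $(x_0,r_0)$ is deterministic, and $\Prob_i$ refers to $r_0=i$.

Put $\nu_k=|d_k|+|e_k|$. The noise has \emph{level} $\sigma>0$ if
\begin{align}
\E\exp(\nu_k/\sigma)\le2\quad\text{for all }k. \label{eq:noise}
\end{align}
The least such $\sigma$ for a single random variable is its Orlicz norm. It satisfies the triangle inequality and dominates each $L^p$ norm up to a constant.

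\begin{myremark}
The model of \cite{Yan} is the case $h_i(x)=C_ix$, $d_k=0$, and $e_k=D_{r_k}w_k+E_{r_k}v_k$, with $w_k$ Gaussian and $v_k$ bounded. Since $e_k$ may depend on the state, \eqref{eq:sensor} also covers perception in which the map from state to measurement is, in each mode, one of the networks described above.
\end{myremark}

\subsection{Problem Description}
A \emph{controller} is a sequence of Borel maps
\begin{align}
u_k=\phi_k(y_0,\dots,y_k;r_0,\dots,r_k).
\end{align}
It is an \emph{output feedback} controller if it ignores the modes. It is \emph{regular} if $\phi_k(0,\dots,0;r_0,\dots,r_k)$ is bounded over all $k$ and all mode sequences. Any controller that returns zero on zero data is regular, including the laws $u_k=K_{r_k}y_k$ of \cite{Yan}.

\begin{mydefinition}\label{def:stab}
Let $p\ge1$. For a given controller, let $b_k(R,\sigma)$ be the supremum of $\E|x_k|^p$ over $|x_0|\le R$, all initial modes, and all noises of level $\sigma$. The controller \emph{$p$-stabilizes} the system if for every $\sigma$ there is $M_\sigma<\infty$ such that, for every $R$,
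\begin{align}
\sup_k b_k(R,\sigma)<\infty,\qquad\limsup_{k\to\infty}b_k(R,\sigma)\le M_\sigma .
\end{align}
\end{mydefinition}

For $p=2$ this is uniform ultimate boundedness in mean square, required at every noise level. We ask which systems can be $p$-stabilized, and how much the controller has to know.

\section{Detectability and Necessary Conditions}\label{sec3}
\subsection{Detectability Analysis}
The following quantity weighs the growth of a free trajectory against the probability that it remains unseen:
\begin{align}
F_L(x)=|A^Lx|^p\max_{i\in\mathcal I}\Prob_i\big[h_{r_k}(A^kx)=0,\ 0\le k<L\big]. \label{eq:F}
\end{align}

\begin{mydefinition}
The system is \emph{$p$-detectable} if $F_L(x)\to0$ as $L\to\infty$ for every $x\in\R^n$.
\end{mydefinition}

Let $\mathcal E_\varrho$ be the set of real vectors in the complex span of the eigenvectors of $A$ whose eigenvalues have modulus $\varrho$.

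\begin{mytheorem}\label{thm:test}
The following are equivalent.
\begin{enumerate}
\item The system is $p$-detectable.
\item $F_L(\xi)\to0$ for all $\varrho\ge1$ and $\xi\in\mathcal E_\varrho$.
\item $\sup_{|x|=1}F_L(x)<1$ for some $L\ge1$.
\end{enumerate}
In that case $\sup_{|x|=1}F_L(x)$ decays exponentially, and the system is $p'$-detectable for all $p'>p$ close enough to $p$.
\end{mytheorem}

\begin{proof}
$F_L$ is positively homogeneous of degree $p$. It is upper semicontinuous, because each probability in \eqref{eq:F} is a finite nonnegative combination of indicators of closed sets. The Markov property gives
\begin{align}
F_{L+L'}(x)\le F_L(x)\,F_{L'}\big(A^Lx/|A^Lx|\big), \label{eq:submult}
\end{align}
where the right side is read as zero if $A^Lx=0$. Hence 3) implies exponential decay and 1). Clearly 1) implies 2).

Let $\mathcal K$ be a compact set of unit vectors on which $F_L\to0$ pointwise. By semicontinuity and compactness, there are a neighborhood $V$ of $\mathcal K$ in the sphere, $\theta\in(0,1)$, and $\bar L$ such that each $x\in V$ has $F_L(x)\le\theta$ for some $1\le L\le\bar L$. By \eqref{eq:submult},
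\begin{align}
F_L(x)\le c\,\theta^{L/\bar L} \label{eq:cover}
\end{align}
for every unit $x$ whose normalized orbit stays in $V$ as long as it is defined. Taking $\mathcal K$ to be the whole sphere shows that 1) implies 3).

Assume 2). If $A^kx\to0$, then $F_L(x)\to0$. Otherwise the Jordan form gives $\varrho\ge1$ and an integer $j\ge0$ with
\begin{align*}
A^kx=k^j\varrho^k\Big(\sum_\lambda(\lambda/\varrho)^k\xi_\lambda+o(1)\Big).
\end{align*}
The sum is nonempty and real, and the $\xi_\lambda$ are eigenvectors for distinct eigenvalues of modulus $\varrho$. By linear independence its norm is bounded below. The normalized orbit therefore approaches the unit sphere $\mathcal K$ of $\mathcal E_\varrho$ and eventually stays in $V$. Now \eqref{eq:submult} and \eqref{eq:cover} give 1).

Finally, replacing $p$ by $p'>p$ multiplies the supremum in 3) by at most $\max(1,\|A^L\|)^{p'-p}$.
\end{proof}

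On $\mathcal E_\varrho$, the powers of $A/\varrho$ have as their closure a compact abelian group $\mathbb G_\varrho$. Let $d\omega$ be its Haar probability measure.

\begin{mycorollary}\label{cor:iid}
Suppose the modes are independent, with $p_{ij}=\pi_j>0$. Let $q(x)=\sum_j\pi_j\one\{h_j(x)=0\}$ be the miss probability at $x$. The system is $p$-detectable if and only if
\begin{align}
p\log\varrho+\int_{\mathbb G_\varrho}\log q(\omega\xi)\,d\omega<0 \label{eq:iid}
\end{align}
for all $\varrho\ge1$ and all nonzero $\xi\in\mathcal E_\varrho$, where $\log0=-\infty$.
\end{mycorollary}

\begin{proof}
For $\xi\in\mathcal E_\varrho$, $F_L(\xi)$ lies between two positive constant multiples of $|\xi|^p\varrho^{pL}\prod_{k<L}q((A/\varrho)^k\xi)$. The powers of $A/\varrho$ are equidistributed in $\mathbb G_\varrho$ by Weyl's theorem, and $\log q\le0$ is upper semicontinuous. The upper limit of the orbit averages of $\log q$ is thus at most the integral in \eqref{eq:iid}. So \eqref{eq:iid} implies 2) of Theorem~\ref{thm:test}.

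Conversely, uniform decay gives an $L$ with $\varrho^{pL}\prod_{k<L}q((A/\varrho)^k\omega\xi)\le1/2$ for all $\omega$. Taking logarithms and integrating yields \eqref{eq:iid}.
\end{proof}

\subsection{Necessary Conditions}
\begin{mytheorem}\label{thm:nec}
If a regular controller $p$-stabilizes \eqref{eq:plant}, \eqref{eq:sensor}, then $(A,B)$ is stabilizable and the system is $p$-detectable. If all $h_i$ are linear, regularity is not needed.
\end{mytheorem}

\begin{proof}
Suppose $w^*A=\lambda w^*$ and $w^*B=0$, with $w\ne0$ and $|\lambda|\ge1$. Without noise, $|w^*x_k|\ge|w^*x_0|$. This excludes an ultimate bound independent of $x_0$, so $(A,B)$ is stabilizable.

For a regular controller take $e_k=0$ and $d_k=-B\phi_k(0,\dots,0;r_0,\dots,r_k)$. This noise is bounded and adapted, so it has some level $\sigma$. On the event in \eqref{eq:F} with $x=x_0$, induction gives $y_k=0$ for $k<L$ and $x_L=A^Lx_0$. Hence $\limsup_LF_L(x_0)\le M_\sigma$ for every $x_0$. By homogeneity, this upper limit is zero.

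If the $h_i$ are linear, compare the noise-free trajectories from $x_0$ and from $0$ along the same modes. On the event in \eqref{eq:F}, they have the same outputs and inputs before time $L$, and their states at time $L$ differ by $A^Lx_0$. Thus $\limsup_LF_L(x_0)\le2^pM_1$, and homogeneity applies again.
\end{proof}

\section{Stabilizing Control Without Mode Information}\label{sec4}
\subsection{Closed-Loop Analysis From Data}
In this subsection the input and the noise are arbitrary adapted processes. Put $z_k=|y_k|+|u_k|+\nu_k$. The first lemma is a stochastic form of input-output-to-state stability \cite{SontagWang}.

\begin{mylemma}\label{lem:ioss}
Let the system be $p$-detectable. There are constants $c$ and $\rho\in[1/2,1)$ such that every trajectory admits nonnegative $\F_k$-measurable variables $G(j,k)$, $j\le k$, with
\begin{gather}
G(j,k)\le c^{k-j+1},\qquad\|G(j,k)\|_{p|j}\le c\rho^{k-j}, \label{eq:G}\\
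|x_k|\le G(s,k)|x_s|+\sum_{j=s}^{k-1}G(j,k)z_j,\quad s\le k. \label{eq:ioss}
\end{gather}
\end{mylemma}

\begin{proof}
Choose $L$ with $F_L\le4^{-p}$ on the unit sphere. Each unit vector $\xi$ has a neighborhood with two properties. First, $|A^Lx|\le|A^L\xi|+1/4$ on it. Second, each function $h_i(A^kx)$, $k<L$, that is nonzero at $\xi$ is bounded away from zero on it. Take a finite subcover. For $x_s\ne0$, let $\xi$ be the center of the first neighborhood containing $x_s/|x_s|$, and set
\begin{align*}
g_s=\big(|A^L\xi|+\tfrac14\big)\one\{h_{r_{s+k}}(A^k\xi)=0,\ 0\le k<L\}.
\end{align*}
Set $g_s=0$ if $x_s=0$. Then $g_s\le c$, $g_s$ is $\F_{s+L}$-measurable, and $\|g_s\|_{p|s}\le1/2$.

Let $Z=\sum_{j=s}^{s+L-1}z_j$. We have $|x_{s+k}-A^kx_s|\le cZ$ for $k\le L$, and hence $|h_{r_{s+k}}(A^kx_s)|\le cZ$ for $k<L$. If the indicator above vanishes, the second property and homogeneity give $|x_s|\le cZ$. If it does not, the first property gives $|A^Lx_s|\le g_s|x_s|$. In both cases
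\begin{align}
|x_{s+L}|\le g_s|x_s|+cZ. \label{eq:oneblock}
\end{align}
Define $G(j,k)=c\prod g_t$, the product being over $t\in\{k-L,k-2L,\dots\}$ with $t>j$. Iterating \eqref{eq:oneblock} backward from $k$, and using \eqref{eq:plant} on the remaining at most $L$ steps, proves \eqref{eq:ioss}. Successive conditioning proves \eqref{eq:G} with $\rho=2^{-1/L}$.
\end{proof}

We next define a test that uses only observed data. Within a block of $T$ steps, numbered from $0$, write
\begin{align*}
Y=\max_{k<T}|y_k|,\quad\bar\nu=\max_{k<T}\nu_k,\quad\tilde y_k=\sum_{j=0}^k2^{j-k}|y_j| .
\end{align*}

\begin{mydefinition}\label{def:test}
Let $m\ge1$ and $T\ge m^2$ be integers, let $f\ge0$, and put $\tau=f+2^{-mT}Y$. The block \emph{passes the test of strength $m$ with floor $f$} if
\begin{enumerate}
\item $|y_k|>\tau$ for at most $T/m$ indices, and
\item $|u_k|>\tau$ for at most $m$ indices, and $|u_k|\le2^{T/m^2}\tilde y_k$ at each of them.
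\end{enumerate}
\end{mydefinition}

\begin{mylemma}\label{lem:contract}
Let the system be $p$-detectable. There is $m_0$, depending only on the system and $p$, with the following property. For $m\ge m_0$, $T\ge m^2$, and every time $t$, there is an $\F_{t+T}$-measurable variable $J$ with $0\le J\le c^T$ and $\|J\|_{p|t}\le1/2$ such that
\begin{align}
|x_{t+T}|\le J|x_t|+c^T(f+\bar\nu) \label{eq:contract}
\end{align}
whenever the block starting at $t$ passes the test of strength $m$ with floor $f$. The floor may be random.
\end{mylemma}

\begin{proof}
Number the block from $0$ and suppose it passes. Let $\mathcal S$ be the set of indices at which $|y_k|>\tau$ or $|u_k|>\tau$. Then $|\mathcal S|\le2T/m$, and $z_k\le b:=2\tau+\bar\nu$ outside $\mathcal S$. Put $\hat G(j,k)=G(j,k)+2^{j-k}$, which also satisfies \eqref{eq:G}, and
\begin{align*}
V_k=\hat G(0,k)|x_0|+\sum_{j\in\mathcal S,\,j<k}\hat G(j,k)z_j+c^Tb .
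\end{align*}
By \eqref{eq:ioss}, $|x_k|\le V_k$ for $k\le T$. By \eqref{eq:sensor} and the test, $z_k\le c\gamma_kV_k$ for $k\in\mathcal S$, where $\gamma_k=2^{T/m^2}$ if $|u_k|>\tau$ and $\gamma_k=1$ otherwise. Note that $\prod_k\gamma_k\le2^{T/m}$. Repeated substitution gives
\begin{align}
|x_k|&\le J_k|x_0|+c^Tb, \label{eq:chain}\\
J_k&=2^{T/m}\sum c^a\,\hat G(0,k_1)\hat G(k_1,k_2)\cdots\hat G(k_a,k). \nonumber
\end{align}
The sum runs over all chains $0\le k_1<\dots<k_a<k$ with $0\le a\le2T/m$, so its definition does not involve $\mathcal S$. There are at most $2^T$ chains, and the product along each is at most $c^T$. This gives the stated coefficient of $b$, and $J_k\le c^T$.

For $m\ge2$ the number of chains is at most $(em/2)^{2T/m}$. Successive conditioning along each chain, followed by Minkowski's inequality, yields
\begin{align*}
\|J_T\|_{p|0}\le c\,(cm)^{2T/m}\rho^T .
\end{align*}
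This is at most $1/4$ for all large $m$ and all $T\ge m^2$.

It remains to bound $b$. By \eqref{eq:chain},
\begin{align*}
Y\le c^T\big(|x_0|+f+\bar\nu+2^{-mT}Y\big).
\end{align*}
For large $m$ the last term can be absorbed, so $Y\le c^T(|x_0|+f+\bar\nu)$. After increasing $m_0$ once more, the term $c^Tb$ in \eqref{eq:chain} is at most $|x_0|/4+c^T(f+\bar\nu)$. Take $J=J_T+1/4$.
\end{proof}

\subsection{Control Synthesis}
By \eqref{eq:pieces}, every trajectory satisfies
\begin{align}
y_k=C_kx_k+e_k,\qquad C_k\in\mathcal C. \label{eq:word}
\end{align}
The next two lemmas hold for all sequences $(C_k)$. It therefore does not matter that $C_k$ depends on the state. We use Szemer\'edi's theorem \cite{Szemeredi}: for every $\alpha>0$ and integer $j$, if $W$ is large enough, then every subset of $\{0,\dots,W-1\}$ with at least $\alpha W$ elements contains an arithmetic progression of length $j$. The use of generic inputs to distinguish modes is known from switched systems \cite{Babaali}.

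\begin{mylemma}\label{lem:silence}
Let $(A,B)$ be controllable and $\eta\in(0,1)$. There are $K,\Gamma\ge1$ such that, for every horizon $T$ and every $\varepsilon>0$, there exist $\delta>0$ and a causal output feedback law with the following property. For all $x_0$, all sequences $(C_k)$, and all disturbances with $|d_k|,|e_k|\le\delta$, the loop \eqref{eq:plant}, \eqref{eq:word} satisfies:
\begin{enumerate}
\item for each $t\le T$, $|y_k|>\varepsilon$ for at most $\eta t+K$ indices $k<t$;
\item $|u_k|>\varepsilon$ for at most $n^2$ indices $k<T$, and $|u_k|\le\Gamma\tilde y_k$ at each of them.
\end{enumerate}
\end{mylemma}

\begin{proof}
Put $K_0=n(2n+2)$. Choose $W$ so that every subset of $\{0,\dots,W-1\}$ with at least $(\eta W-n)/|\mathcal C|$ elements contains a progression of length $nK_0$.

\textit{Step 1: a probing input.} For $v=(v_0,\dots,v_{W-1})$ let $\chi_k=\sum_{j<k}A^{k-1-j}Bv_j$. Consider two words $(C_k),(C'_k)\in\mathcal C^W$ that differ in at least $K_0$ places. Among these places there are $2n+1$ that are at least $n$ and are mutually at least $n$ apart. By controllability, $\chi_k$ can be assigned freely at them. The linear map
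\begin{align*}
v\mapsto\big((C_k-C'_k)\chi_k\big)_{k<W}
\end{align*}
thus has rank at least $2n+1$. The subspace
\begin{align*}
\big\{(C'_kA^kx'-C_kA^kx)_{k<W}:x,x'\in\R^n\big\}
\end{align*}
has dimension at most $2n$, so its preimage is a proper subspace. Fix $v$, with $|v_k|\le1$, outside these finitely many preimages. There is then $\gamma>0$ such that, for all such pairs of words, all $x,x'$, and all $a>0$,
\begin{align}
\max_{k<W}\big|C_k(A^kx+a\chi_k)-C'_k(A^kx'+a\chi_k)\big|\ge\gamma a. \label{eq:sep}
\end{align}

\textit{Step 2: a finite family of subspaces.} For $C\in\mathcal C$, $n\le k<W$, and $1\le\Delta\le W$, let $\Omega(C,k,\Delta)$ be the matrix with block rows $CA^{k+j\Delta}$, $0\le j<n$. By the Cayley--Hamilton theorem, its kernel is $\{x:A^kx\in\mathcal N\}$, where
\begin{align*}
\mathcal N=A^n\R^n\cap\bigcap_{j\ge0}\ker CA^{j\Delta}.
\end{align*}
The map $A^\Delta$ is bijective on $A^n\R^n$. It maps $\mathcal N$ into itself, and hence onto itself. The kernel is therefore unchanged when $k$ is replaced by $k+\Delta$. In particular, it is invariant under $A^\Delta$ and under $A^{W!}$.

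Let $\mathcal U_0=\{A^k\R^n:k\ge0\}$. Let $\mathcal U_{j+1}$ consist of the subspaces $A^k(U\cap\ker\Omega)$, with $k\ge0$, $U\in\mathcal U_j$, and $\Omega$ one of the matrices above. All these subspaces are invariant under $A^{W!}$. If $U$ is invariant, the decreasing sequence $A^{iW!}U$ becomes constant, so $\{A^kU:k\ge0\}$ is finite. By induction, each $\mathcal U_j$ is finite. Consequently the pseudoinverses $(\Omega|_U)^+$, for $U\in\mathcal U_0\cup\dots\cup\mathcal U_n$, have a common bound independent of $T$ and $\varepsilon$.

\textit{Step 3: the law.} Let $a>0$ be small and $\delta=a^2$. Constants in $O(\cdot)$ may depend on $T$, but not on $a$, $x_0$, $(C_k)$, or the disturbances. Constants $c_W$ depend only on $A,B,\mathcal C,W$.

The law works in windows of length $W$ and stores a subspace $U$, initially $\R^n$. We show that at the start $t$ of every window
\begin{align}
\operatorname{dist}(x_t,U)=O(a). \label{eq:inv}
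\end{align}
During the window apply $u_{t+k}=av_k$. If fewer than $\eta W$ outputs exceed $\varepsilon$, replace $U$ by $A^WU$ and start the next window. This preserves \eqref{eq:inv}.

Otherwise call the window \emph{dense}. Choose $x'$ and $(C'_k)$ with
\begin{align*}
|y_{t+k}-C'_k(A^kx'+a\chi_k)|\le c_Wa^2,\qquad k<W,
\end{align*}
where $c_W$ is large enough that the true state and word qualify. (On data for which no choice exists, the law returns zero from then on.) By \eqref{eq:sep}, for small $a$ the chosen word is wrong in fewer than $K_0$ places.

By the choice of $W$, there is a progression of length $nK_0$ in $[n,W)$ on which $|y_{t+k}|>\varepsilon$ and $C'_k$ equals a fixed matrix $C$. Let $k_0$ be its first term and $\Delta$ its difference, and put $\Omega=\Omega(C,k_0,\Delta)$. Divide the progression into $K_0$ runs of $n$ terms. One run, starting at $k_*$ say, contains no wrong label. With $\Omega_*=\Omega(C,k_*,\Delta)$, both $\Omega_*x_t$ and $\Omega_*x'$ are within $O(a)$ of the outputs on that run. The matrices $\Omega$ and $\Omega_*$ have the same kernel and belong to a finite set. Hence, for small $a$,
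\begin{gather}
|\Omega(x_t-x')|=O(a),\qquad|\Omega x_t|\ge\varepsilon/c_W, \label{eq:dec1}\\
|\Omega x'|\le c_W\max_{k<W}|y_{t+k}|. \label{eq:dec2}
\end{gather}
The law does not need to know $k_*$.

By \eqref{eq:inv} and \eqref{eq:dec1}, $U'=U\cap\ker\Omega$ is a proper subspace of $U$ when $a$ is small. Put $\hat x=(\Omega|_U)^+\Omega x'$. For every $\bar x\in U$ we have $\bar x-(\Omega|_U)^+\Omega\bar x\in U'$. Taking $\bar x$ nearest to $x_t$ shows that $\operatorname{dist}(x_t-\hat x,U')=O(a)$. In the next $n$ steps apply the input of least norm whose contribution to $x_{t+W+n}$ is $-A^{W+n}\hat x$. Then
\begin{align*}
x_{t+W+n}=A^{W+n}(x_t-\hat x)+O(a).
\end{align*}
Replace $U$ by $A^{W+n}U'$ and start the next window. This again preserves \eqref{eq:inv}.

\textit{Step 4: counting.} There are at most $T$ windows, so one sufficiently small $a\le\varepsilon$ serves for all of them. Each dense window lowers $\dim U$, so there are at most $n$ dense windows. This proves 1) with $K=(n+1)(W+n)$, allowing for an unfinished last window. Only the at most $n^2$ correcting inputs can exceed $\varepsilon$. By Step 2 and \eqref{eq:dec2}, each is at most $c_W2^{W+n}\tilde y_k$. This proves 2).
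\end{proof}

Lemma~\ref{lem:silence} works at a fixed scale and uses real parameters. We now pass to a countable family of scale-invariant laws, using the zooming idea from quantized control \cite{Brockett}.

\begin{mydefinition}\label{def:block}
A \emph{block law} $\kappa$ consists of positive integers $m$ (its strength), $T\ge m^2$ (its length), $H$, and $Q$, together with a table. The table assigns a vector in $\mathbb Q^{n_u}$ to every string of length at most $T$ over the alphabet $(Q^{-1}\mathbb Z\cap[-1,1])^{n_y}$. The law runs for $T$ steps, starting with scale $\mu=0$ and an empty string. At each step it proceeds as follows.
\begin{enumerate}
\item If $|y_k|>\mu$, it \emph{restarts}: it sets $\mu=H|y_k|$ and empties the string.
\item If $\mu=0$, it applies $u_k=0$. Otherwise it appends the letter nearest to $y_k/\mu$, with a fixed rule for ties, and applies $\mu$ times the table entry of the string.
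\end{enumerate}
Its \emph{gain} $g(\kappa)$ is $H$ times the larger of $1$ and the largest norm of a table entry.
\end{mydefinition}

There are countably many block laws. Within its block, each satisfies
\begin{align}
|u_k|\le g(\kappa)\max_{j\le k}|y_j|. \label{eq:gain}
\end{align}

\begin{mylemma}\label{lem:pass}
Let $(A,B)$ be controllable and $m\ge(n+1)n^2$. There are a block law $\kappa$ of strength $m$ and $\delta_\kappa>0$ such that, for every initial state and every sequence $(C_k)$, the block produced by $\kappa$ passes the test of strength $m$ with any floor $f\ge\bar\nu/\delta_\kappa$.
\end{mylemma}

\begin{proof}
Take $K,\Gamma$ from Lemma~\ref{lem:silence} with $\eta=1/(2m)$. Choose $T\ge m^2$ such that $(n+1)K\le T/(2m)$ and $2\Gamma\le2^{T/m^2}$.

We first bound the number of large output jumps. Consider a trajectory of length at most $T$, and put $Y_k=\max_{j\le k}|y_j|$. Suppose that
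\begin{align}
|u_k|\le4\Gamma Y_k,\qquad\nu_k\le|y_0|\qquad\text{for all }k. \label{eq:jumphyp}
\end{align}
For all but at most $n$ indices $k\ge1$, the rows of $C_kA^k$ lie in the span of the rows of $C_jA^j$, $j<k$. At such an index, $y_k$ is a linear combination of earlier outputs, earlier inputs, and noise terms. The coefficients can be bounded uniformly, since there are finitely many words. Hence there is $\Lambda\ge1$, depending only on $A,B,\mathcal C,T,\Gamma$, such that
\begin{align}
Y_k\le\Lambda Y_{k-1}\quad\text{for all but at most $n$ indices }k\ge1. \label{eq:jump}
\end{align}

Fix an integer $H\ge\Lambda^T$ and put $\varepsilon=2^{-mT}/(2H)$. Take $\delta$ and the law from Lemma~\ref{lem:silence}. Choose $\delta'>0$ with $\max(1,\|B\|)\delta'\le\delta/2$ and $(2\Gamma+1)\delta'\le\varepsilon$. Choose $Q$ so that rounding an output changes it by at most $\delta'$. Let the table approximate, within $\delta'$, the value of that law on each string. This defines $\kappa$. Put $\delta_\kappa=\min(\delta/2,1)/g(\kappa)$.

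A \emph{segment} runs from one restart until the next, or until the end of the block. Let $t_0$ be the first restart time with $g(\kappa)|y_{t_0}|>f$. Before $t_0$, or throughout if there is no such time, $|y_k|$ and $|u_k|$ are at most $f\le\tau$.

Consider a segment starting at or after $t_0$, with scale $\mu$ and length $t$. Scales increase, so $\bar\nu\le\min(\delta/2,1)\mu/H$. Divide all signals by $\mu$ and count both rounding errors as disturbances. Lemma~\ref{lem:silence} then applies. At most $\eta t+K$ outputs and at most $n^2$ inputs of the segment exceed $2\varepsilon\mu$. Each such input satisfies $|u_k|\le\Gamma\tilde y_k+\varepsilon\mu$, and therefore $|u_k|\le2\Gamma\tilde y_k$. This holds with $\tilde y_k$ computed from the start of the segment, and hence also from the start of the block. Moreover, $2\varepsilon\mu\le2^{-mT}Y\le\tau$.

These bounds show that the trajectory starting at $t_0$ satisfies \eqref{eq:jumphyp}. From one restart to the next, its running maximum grows by a factor greater than $H\ge\Lambda^T$. By \eqref{eq:jump}, there are at most $n$ restarts after $t_0$. Thus at most $\eta T+(n+1)K\le T/m$ outputs and at most $(n+1)n^2\le m$ inputs exceed $\tau$, and the block passes.
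\end{proof}

The following reduction will be used twice. Let $(A,B)$ be stabilizable, and decompose $x=(x^c,x^u)$ orthogonally so that the reachable subspace is $\{x^u=0\}$. The component $x^u$ has stable dynamics and is unaffected by the input. Since the $h_i$ are Lipschitz, $x^c$ obeys a system of the form \eqref{eq:plant}, \eqref{eq:sensor} with a controllable pair and maps $h_i(\cdot,0)$. Its noise is adapted and of size at most $\nu_k+c|x^u_k|$. Both this noise and $x^u_k$ have Orlicz norm at most
\begin{align}
\sigma_k=c(\sigma+\lambda^k|x_0|) \label{eq:reduce}
\end{align}
for some $\lambda\in(0,1)$. The reduced system inherits $p$-detectability, because the reachable subspace is invariant under $A$. If that subspace is zero, the stability bounds below follow directly from \eqref{eq:reduce}.

\begin{mytheorem}\label{thm:iss}
Let $p\ge1$, let $(A,B)$ be stabilizable, and let \eqref{eq:plant}, \eqref{eq:sensor} be $p$-detectable. There is a block law whose periodic repetition gives
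\begin{align}
\|x_k\|_p\le c\big(\lambda^k|x_0|+\sigma\big) \label{eq:iss}
\end{align}
for some $\lambda\in(0,1)$, all initial conditions, and all noises of any level $\sigma$. This is a regular output feedback controller.
\end{mytheorem}

\begin{proof}
Pass to the reduced system, and take $\kappa$ from Lemma~\ref{lem:pass} with strength at least $m_0$. Every block passes with floor $\bar\nu/\delta_\kappa$. Since $T$ is now fixed, Lemma~\ref{lem:contract} gives
\begin{align*}
\|x_{t+T}\|_p\le\tfrac12\|x_t\|_p+c\sigma_t,\qquad t=0,T,2T,\dots
\end{align*}
Inside a block, \eqref{eq:gain} gives $|x_k|\le c(|x_t|+\bar\nu)$. Together with \eqref{eq:reduce}, these bounds imply \eqref{eq:iss}, possibly with a larger $\lambda<1$. The law returns zero on zero data.
\end{proof}

\begin{myremark}
Lemma~\ref{lem:pass} involves no probability. Long outages may make the state large, but they cannot make $\kappa$ fail the test. This is what allows a search among controllers without loss of moment order.
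\end{myremark}

\section{Universal Stabilizing Control}\label{sec5}
\subsection{The Controller}
As in switching and unfalsified control \cite{Fu,Miller,Safonov}, a law will be discarded when it fails a test. Fix an enumeration $\kappa_1,\kappa_2,\dots$ of the block laws. Put $N_0=1$, $\Theta_0=0$, and
\begin{align}
N_\ell=(\ell!)^3,\qquad\Theta_\ell=2^{(\ell!)^4},\qquad\ell\ge1 .
\end{align}
The \emph{list of level $\ell$} consists of those laws among $\kappa_1,\dots,\kappa_\ell$ whose length and gain are at most $\ell$. It is ordered by decreasing strength, with ties broken by index. The list of level $0$ is empty.

The controller $\Phi^*$ works in \emph{epochs}, the first starting at time $0$. An epoch starting at $t$ has the level $\ell$ determined by $\Theta_\ell\le|y_t|<\Theta_{\ell+1}$. It is scheduled for the times $t,\dots,t+N_\ell-1$.
\begin{enumerate}
\item Blocks are run one after another, starting with the first law on the list. The last block is cut off when the epoch ends.
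\item After each full block, the test is applied with the strength of the current law and floor $\Theta_\ell^{1/2}$. The law is kept if the block passes. Otherwise the next law on the list is taken. If none remains, the input is zero.
\item If $|y_k|\ge\Theta_{\ell+1}$ at a scheduled time $k$, the epoch is \emph{interrupted} before $u_k$ is chosen, and a new epoch starts at $k$. If this never happens, the epoch is \emph{completed}, and a new one starts at $t+N_\ell$.
\end{enumerate}
This output feedback controller depends only on $n_u$ and $n_y$, and returns zero on zero data.

\begin{myremark}
A weak test may accept a useless law, and the strength $m_0$ needed for the actual system is unknown. The ordering resolves this. When the noise is small relative to the floor, the search cannot move beyond the law of Lemma~\ref{lem:pass}, and every law before it has at least the same strength.
\end{myremark}

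\subsection{Closed-Loop Stability Analysis}
Time is partitioned into \emph{excursions}. Each consists of a possibly empty run of interrupted epochs followed by one completed epoch. Levels increase strictly within an excursion, and its \emph{level} is that of its last epoch. Since $\sum_{j\le\ell}N_j\le2N_\ell$, an excursion of level $\ell\ge1$ lasts at most $2N_\ell$ steps. Its last epoch starts at most $2N_{\ell-1}$ steps after its first time.

Given $\ell_0$, call an excursion \emph{good} if its level $\ell$ is at least $\ell_0$ and $\nu_k\le\Theta_\ell^{1/4}$ at all its times.

\begin{mylemma}\label{lem:exc}
Let $(A,B)$ be controllable, the system $p$-detectable, and the noise of finite level. Under $\Phi^*$, all excursions are finite almost surely. If $\ell_0$ is large enough, depending only on the system and $p$, there are variables $J_{t,\ell}\ge0$, $\ell\ge\ell_0$, with
\begin{align}
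\|J_{t,\ell}\|_{p|t}\le e^{-N_\ell/(4\ell)} \label{eq:Jl}
\end{align}
and the following property. If a good excursion of level $\ell$ starts at $s$ and its last epoch starts at $t$, then
\begin{gather}
|x_s|\ge\Theta_\ell^{1/2},\quad|x_k|\le(c\ell)^{2N_\ell}|x_s|\ \ (s\le k<t+N_\ell), \label{eq:inside}\\
|x_{t+N_\ell}|\le(c\ell)^{2N_{\ell-1}}J_{t,\ell}|x_s|. \label{eq:end}
\end{gather}
\end{mylemma}

\begin{proof}
Suppose a block or an epoch starts at $s$, and only levels at most $\ell$, with $\ell\ge1$, are used at times $s,\dots,k-1$. By \eqref{eq:gain},
\begin{align}
|x_k|\le(c\ell)^{k-s}\Big(|x_s|+\max_{s\le j<k}\nu_j\Big). \label{eq:crude}
\end{align}
If an excursion starting at $s$ reaches level $\ell$ at time $t$, then $t\le s+2N_{\ell-1}$, and so
\begin{align}
\Theta_\ell\le|y_t|\le(c\ell)^{2N_{\ell-1}+1}\Big(|x_s|+\max_{s\le j\le t}\nu_j\Big). \label{eq:reach}
\end{align}
By the Borel--Cantelli lemma, almost surely $\nu_j\le j$ for all large $j$. Since $\log_2\Theta_\ell=\ell!\,N_\ell$, inequality \eqref{eq:reach} fails for all large $\ell$. Excursions are therefore finite.

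For a good excursion and large $\ell_0$, \eqref{eq:reach} gives $|x_s|\ge\Theta_\ell^{1/2}$. Then \eqref{eq:crude} gives \eqref{eq:inside} and
\begin{align}
|x_t|\le(c\ell)^{2N_{\ell-1}}|x_s|. \label{eq:xt}
\end{align}
Also $|x_t|\ge\Theta_\ell/c$, because $|y_t|\ge\Theta_\ell$ and $\nu_t\le\Theta_\ell^{1/4}$.

Fix a law $\kappa$ from Lemma~\ref{lem:pass} with strength at least $m_0$. For large $\ell_0$, it is on every list of level $\ell\ge\ell_0$, and $\Theta_\ell^{1/4}\le\delta_\kappa\Theta_\ell^{1/2}$. It therefore never fails in the last epoch of a good excursion. In that epoch, every law used has strength at least $m_0$, at most $\ell-1$ blocks fail, and the number $I$ of full blocks is at least $N_\ell/\ell-1$.

For fixed $t$ and $\ell$, define variables $M_i$ on the whole probability space. Put $M_i=0$ unless an epoch of level $\ell$ starts at $t$ and its $i$th block is run in full. In that case, let $M_i$ be the variable $J$ of Lemma~\ref{lem:contract} if the block passes and has strength at least $m_0$, and let $M_i=1/4$ otherwise.

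Let $t_i$ be the starting time of the $i$th block, or $t+N_\ell$ if there is none. It is a stopping time, the law used is known at $t_i$, and $M_i$ is $\F_{t_{i+1}}$-measurable. Hence $\|M_i\|_{p|t_i}\le1/2+1/4$, and
\begin{align}
\|M_1\cdots M_i\|_{p|t}\le(3/4)^i. \label{eq:prod}
\end{align}

In the last epoch of a good excursion, apply \eqref{eq:contract} to the passing blocks. Apply \eqref{eq:crude} to the failed blocks and the cut-off block; there are at most $\ell$ of these, each of length at most $\ell$. Using $J\le c^T$ to propagate the additive terms, we obtain
\begin{align*}
|x_{t+N_\ell}|\le(c\ell)^{\ell^2}M_1\cdots M_I|x_t|+(c\ell)^{N_\ell}\Theta_\ell^{1/2}.
\end{align*}
Since $|x_t|\ge\Theta_\ell/c$, this is at most $J_{t,\ell}|x_t|$, where
\begin{align*}
J_{t,\ell}=(c\ell)^{\ell^2}\sum_{i\ge N_\ell/\ell-1}M_1\cdots M_i+(c\ell)^{N_\ell}\Theta_\ell^{-1/2}.
\end{align*}
For large $\ell$, \eqref{eq:prod} and $\log(4/3)>1/4$ give \eqref{eq:Jl}. Finally, \eqref{eq:xt} gives \eqref{eq:end}.
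\end{proof}

\begin{mytheorem}\label{thm:univ}
For every $p\ge1$, the controller $\Phi^*$ $p$-stabilizes every system \eqref{eq:plant}, \eqref{eq:sensor} with $n_u$ inputs and $n_y$ outputs that is $p$-detectable and has $(A,B)$ stabilizable.
\end{mytheorem}

\begin{proof}
Pass to the reduced system, whose noise satisfies \eqref{eq:reduce}. By Theorem~\ref{thm:test}, it is $p_1$- and $p_2$-detectable for some $p<p_1<p_2$. Define $p_3$ by $1/p_1=1/p_2+1/p_3$. We use Lemma~\ref{lem:ioss} with exponent $p_2$ and Lemma~\ref{lem:exc} with exponent $p_1$. Their constants do not depend on $\ell_0$. Call a sequence \emph{ultimately bounded} if its supremum over $|x_0|\le R$, initial modes, and original noises of level $\sigma$ is bounded in $k$ and has an upper limit bounded independently of $R$.

\textit{Step 1: signals outside good excursions.} In an excursion of level $\ell$ we have $|y_j|+|u_j|\le(\ell+1)\Theta_{\ell+1}$. So if $j$ is not in a good excursion, then $z_j\le\zeta_j$, where
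\begin{align*}
\zeta_j={}&\nu_j+\ell_0\Theta_{\ell_0}\\
&+\sum_{\ell\ge\ell_0}(\ell+1)\Theta_{\ell+1}\one\Big\{\max_{|i-j|\le2N_\ell}\nu_i>\Theta_\ell^{1/4}\Big\}.
\end{align*}
If $\sigma_i\le\bar\sigma$ for $|i-j|\le2N_\ell$, the $L^{p_3}$ norm of the $\ell$th term is at most
\begin{align*}
(\ell+1)\Theta_{\ell+1}\Big(2(4N_\ell+1)\exp\big(-\Theta_\ell^{1/4}/\bar\sigma\big)\Big)^{1/p_3}.
\end{align*}
This is summable in $\ell$, because $\log\Theta_{\ell+1}=(\ell+1)^4\log\Theta_\ell$. We may always take $\bar\sigma=c(\sigma+R)$. For fixed $\ell$ and large $j$ we may take $\bar\sigma=c(\sigma+1)$. By dominated convergence, $\|\zeta_j\|_{p_3}$ is ultimately bounded.

\textit{Step 2: a small-gain argument.} Put $X_k=0$ if $k$ belongs to a good excursion and is not its first time, and $X_k=|x_k|$ otherwise. Put $Z_k=|x_k|$ if $k=0$ or if $k-1$ is the last time of a good excursion, and $Z_k=0$ otherwise. Then $Z_k$ is $\F_k$-measurable. Variables with negative index are zero.

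If $X_k\ne0$, apply \eqref{eq:ioss} from the time just after the most recent good excursion, or from $0$ if there is none. No intervening time belongs to a good excursion. Hence $X_k\le\sum_{j\le k}G(j,k)(Z_j+\zeta_j)$. Conditioning for the first term and H\"older's inequality for the second give
\begin{align}
\|X_k\|_{p_1}\le c\sum_{j\le k}\rho^{k-j}\big(\|Z_j\|_{p_1}+\|\zeta_j\|_{p_3}\big). \label{eq:sg1}
\end{align}
The variable $|x_s|\one\{\text{an excursion starts at }s\}$ is $\F_s$-measurable and at most $X_s$. Summing \eqref{eq:end} over levels and starting times, and using \eqref{eq:Jl}, gives for $k\ge1$
\begin{align}
\|Z_k\|_{p_1}\le\sum_{\ell\ge\ell_0}\alpha_\ell\sum_{i=N_\ell}^{N_\ell+2N_{\ell-1}}\|X_{k-i}\|_{p_1}, \label{eq:sg2}
\end{align}
where $\alpha_\ell=(c\ell)^{2N_{\ell-1}}e^{-N_\ell/(4\ell)}$. Since $N_\ell/\ell=\ell^2N_{\ell-1}$, the series $\sum_\ell(2N_{\ell-1}+1)\alpha_\ell$ converges. We can therefore fix $\ell_0$, independently of $R$ and $\sigma$, so that \eqref{eq:sg1} and \eqref{eq:sg2} give
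\begin{align*}
\|X_k\|_{p_1}\le\sum_{i\ge1}\beta_i\|X_{k-i}\|_{p_1}+w_k,\qquad\sum_{i\ge1}\beta_i\le\tfrac12 .
\end{align*}
Here $\beta_i\ge0$, and $w_k=c\rho^kR+c\sum_{j\le k}\rho^{k-j}\|\zeta_j\|_{p_3}$ is ultimately bounded. Take suprema over initial conditions and noises. Induction bounds the left side by twice the supremum of $w_k$. Dominated convergence then bounds its upper limit by twice that of $w_k$. Thus $\|X_k\|_{p_1}$ is ultimately bounded.

\textit{Step 3: times inside good excursions.} By \eqref{eq:inside},
\begin{align*}
|x_k|\le X_k+\sum_{\ell\ge\ell_0}\sum_{i=1}^{2N_\ell}(c\ell)^{2N_\ell}X_{k-i}\one\{X_{k-i}\ge\Theta_\ell^{1/2}\}.
\end{align*}
For any $X\ge0$ and $\Theta>0$,
\begin{align*}
\big\|X\one\{X\ge\Theta^{1/2}\}\big\|_p\le\Theta^{-(p_1-p)/(2p)}\|X\|_{p_1}^{p_1/p}.
\end{align*}
The series $\sum_\ell2N_\ell(c\ell)^{2N_\ell}\Theta_\ell^{-(p_1-p)/(2p)}$ converges, since $\log_2\Theta_\ell=\ell!\,N_\ell$. Step 2 and dominated convergence show that $\|x_k\|_p$ is ultimately bounded. The component $x^u$ is covered by \eqref{eq:reduce}.
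\end{proof}

The preceding results combine into the following characterization.

\begin{mycorollary}\label{cor:main}
For $p\ge1$ and a system \eqref{eq:plant}, \eqref{eq:sensor}, the following are equivalent.
\begin{enumerate}
\item Some regular controller, which may know the model and observe the modes, $p$-stabilizes the system.
\item $(A,B)$ is stabilizable and the system is $p$-detectable.
\item Some regular output feedback controller achieves \eqref{eq:iss}.
\item $\Phi^*$ $p$-stabilizes the system.
\end{enumerate}
If all $h_i$ are linear, the word ``regular'' may be deleted. Moreover, no output feedback controller, regular or not, $p$-stabilizes a strictly larger class of systems \eqref{eq:plant}, \eqref{eq:sensor} than $\Phi^*$.
\end{mycorollary}

\begin{proof}
The equivalences follow from Theorems~\ref{thm:nec}--\ref{thm:univ}, because 3) and 4) each imply 1). For the last claim, the system with $A=0$, $B=I$, and $h=0$ satisfies 2). Without noise, its state is $x_{k+1}=\phi_k(0,\dots,0)$. Any output feedback controller that $p$-stabilizes it is therefore regular, and Theorem~\ref{thm:nec} applies.
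\end{proof}

\section{Car Following Control and Blind Sectors}\label{sec6}
\subsection{Car Following}
Let the state consist of the spacing error and the relative speed, as in \cite{Yan}. With sampling interval $t_s>0$,
\begin{align*}
A=\begin{bmatrix}1&t_s\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\t_s\end{bmatrix}.
\end{align*}
This pair is controllable, and $\mathcal E_1$ is spanned by the fixed vector $(1,0)$. Suppose the chain is irreducible. It then visits every mode almost surely, and the test in Theorem~\ref{thm:test} becomes
\begin{align}
h_i(1,0)\ne0\ \text{ and }\ h_j(-1,0)\ne0\quad\text{for some }i,j\in\mathcal I. \label{eq:cfc}
\end{align}
Some mode must react when the vehicle is too close, and some mode must react when it is too far behind. The reactions need not have the right sign or size, and speed need not be measured.

Under \eqref{eq:cfc}, $\Phi^*$ bounds every moment. By Markov's inequality, the upper limit in time of the probability that the spacing error exceeds a margin $D$ decays faster than every power of $D$. If \eqref{eq:cfc} fails, no regular controller $p$-stabilizes the system for any $p\ge1$.

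For instance, let one mode report zero and the other report only the magnitude of the spacing error. Then \eqref{eq:cfc} holds. No static law $u_k=K_{r_k}y_k$ is stabilizing, because without noise its acceleration always has the same sign.

\subsection{A Sensor With a Blind Sector}
Let $A$ be $\varrho>1$ times a planar rotation by an irrational multiple of $\pi$, and let $B\ne0$. At each step, independently, the sensor returns zero with probability $q_0\in(0,1)$ and otherwise applies a conewise linear map $h$. Suppose $h$ vanishes on a fraction $\beta$ of the unit circle. The group $\mathbb G_\varrho$ consists of all rotations, so Corollary~\ref{cor:iid} gives the exact condition
\begin{align}
\varrho^p\,q_0^{\,1-\beta}<1 .
\end{align}
If $h$ is the first coordinate or its magnitude, the condition is $q_0<\varrho^{-p}$. If $h$ is the positive part of that coordinate, it is $q_0<\varrho^{-2p}$.

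For rotation by $\pi/2$ the group has four elements, and these two conditions become $q_0<\varrho^{-2p}$ and $q_0<\varrho^{-4p}$. For the linear sensor with $p=2$, this change is the eigenvalue cycle effect of \cite{Park}. The same controller $\Phi^*$ succeeds whenever the respective condition holds.

\section{Conclusion}\label{sec7}
For a linear plant observed through finitely many conewise linear maps under Markov switching, stabilizability and $p$-detectability characterize $p$th moment stabilization by regular controllers. Knowledge of the plant, the perception maps, the modes, or their statistics does not enlarge this class, since one output feedback controller stabilizes all of it.

The construction uses unconstrained inputs, Szemer\'edi's theorem, and an exhaustive search, so it is not a practical design. The universal controller is proved to give ultimate boundedness, while the stronger estimate \eqref{eq:iss} is proved for a controller chosen for the model. Two questions remain open: how small the transients can be made, and what a model-based controller can achieve with nonlinear perception if it may apply unbounded search inputs while it sees nothing.

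\begin{thebibliography}{99}
\bibitem{Piazzoni} A. Piazzoni, J. Cherian, J. Dauwels, and L.-P. Chau, ``PEM: Perception error model for virtual testing of autonomous vehicles,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol. 25, 2024.
\bibitem{Yan} T. Yan, Z. Zhang, J. Jiang, and W.-H. Chen, ``Approaches to analysis and design of AI-based autonomous vehicles,'' arXiv:2509.12169, 2025.
\bibitem{Sinopoli} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{Park} S. Y. Park and A. Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' arXiv:1308.6107, 2013.
\bibitem{Marelli} D. Marelli, T. Sui, E. Rohr, and M. Fu, ``Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations,'' arXiv:1806.08098, 2018.
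\bibitem{Dolgov} M. Dolgov and U. D. Hanebeck, ``Static output-feedback control of Markov jump linear systems without mode observation,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{Xue} F. Xue and L. Guo, ``Necessary and sufficient conditions for adaptive stabilizability of jump linear systems,'' \emph{Commun. Inf. Syst.}, vol. 1, 2001.
\bibitem{Guo} Z. Guo, ``Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems,'' arXiv:2610.34197, 2026.
\bibitem{Ding} J. Ding, Y. Peres, G. Ranade, and A. Zhai, ``When multiplicative noise stymies control,'' arXiv:1612.03239, 2016.
\bibitem{Sontag81} E. D. Sontag, ``Conditions for abstract nonlinear regulation,'' \emph{Inf. Control}, vol. 51, 1981.
\bibitem{Nesic} D. Ne\v{s}i\'c and E. D. Sontag, ``Input-to-state stabilization of linear systems with positive outputs,'' \emph{Syst. Control Lett.}, vol. 35, pp. 245--255, 1998.
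\bibitem{Li} M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin, ``How much sensing information is needed to control an unstable linear system?'' arXiv:2606.31396, 2026.
\bibitem{Martensson} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, 1985.
\bibitem{Fu} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
\bibitem{Miller} D. E. Miller and E. J. Davison, ``An adaptive controller which provides Lyapunov stability,'' \emph{IEEE Trans. Autom. Control}, vol. 34, 1989.
\bibitem{Sun} H. Sun and A. Jadbabaie, ``Online learning for supervisory switching control,'' arXiv:2603.14762, 2026.
\bibitem{SontagWang} E. D. Sontag and Y. Wang, ``Output-to-state stability and detectability of nonlinear systems,'' \emph{Syst. Control Lett.}, vol. 29, 1997.
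\bibitem{Szemeredi} E. Szemer\'edi, ``On sets of integers containing no $k$ elements in arithmetic progression,'' \emph{Acta Arith.}, vol. 27, pp. 199--245, 1975.
\bibitem{Babaali} M. Babaali and M. Egerstedt, ``Observability of switched linear systems,'' in \emph{Hybrid Systems: Computation and Control}, 2004.
\bibitem{Brockett} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{Safonov} M. G. Safonov and T.-C. Tsao, ``The unfalsified control concept and learning,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.
\end{thebibliography}

\end{document}
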